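# A short proof of the generalization bound for Kernel Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the generalization bound of Ullah and Arora (2023) for regularized empirical risk minimization in kernel and functional canonical correlation analysis. We give a proof from three short lemmas, using no empirical process theory. For every admissible distribution, it yields the published inequality, constants included, at all sample sizes and confidence levels, once the regularization parameters satisfy an explicit smallness condition. For arbitrary regularization parameters, it yields the same inequality with one distributional constant enlarged. Some qualification is necessary: we show that the unrestricted published statement is false. The argument also improves the worst-case rate from $O(n^{-1/6})$ to $O(n^{-1/5})$.

## 1 Introduction

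Canonical correlation analysis (CCA) extracts the most correlated features from two views of the same data. In kernel and functional CCA, the views lie in Hilbert spaces. The usual estimator whitens the empirical cross-covariance operator by the regularized empirical auto-covariances and returns the top $k$ pairs of singular vectors.

Ullah and Arora (2023, Theorem 1) stated a high-probability bound on the excess generalization error of this estimator. It combines a regularization bias, a fast term governed by a singular value gap, and a slow term governed by the spectral tail of a fourth-moment operator. Their argument applies the local Rademacher complexity theorem. This requires an excess loss class, a variance condition, a complexity estimate for its localized star hull, and a bound on the fixed point of a sub-root function.

We show that none of this machinery is needed. The objective is linear in the whitened operator, so it suffices to bound a norm of the error in that operator.

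### 1.1 Our Contributions

1. We give a short proof of the bound (Theorem 1), with smaller numerical constants. The only probabilistic inputs are the scalar inequalities of McDiarmid and Freedman.

2. We show that the published statement needs a qualification (Proposition 2). It can fail even in dimension two, with data in the unit ball and equal regularization parameters. Theorem 1 supplies the qualification and retains the claimed rates.

3. We obtain the rate $O(n^{-1/5})$, previously the optimistic case, without any assumption on spectral decay (Corollary 3).

**Relation to prior work.** The closest argument is that of Reiß and Wahl (2020, Proposition 2.2). They obtain slow and fast rates for principal component analysis from Cauchy–Schwarz and the curvature of the objective, in place of the localization used by Blanchard et al. (2007). Our Lemma 4 adapts their idea. Curvature inequalities of this kind also appear in Vu and Lei (2013), Gao et al. (2017), and Lemma 22 of Ullah and Arora.

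The additional difficulty in CCA is that the whitening is estimated. As in Fukumizu et al. (2007) and Ullah and Arora, we pass through the regularized population operator, and we use their decomposition of the bias. Fukumizu et al. and Liu et al. (2016) bound the remaining error by order $\lambda^{-3/2}n^{-1/2}$ in operator norm; see Miao et al. (2026, Proposition 4.3) for a related matrix expansion. Under Assumption 1, our Lemma 5 gives order $\lambda^{-1}n^{-1/2}$ in Hilbert–Schmidt norm. It uses a weighted form of the Lipschitz estimate of Kittaneh (1985).

Lemma 6 is a known type of inequality; compare Bousquet (2002) and Janz (2026). We prove it directly, using the pathwise reduction to scalar martingales developed by Rakhlin and Sridharan (2015).

**Organization.** Sections 2 and 3 fix the tools and the problem. Section 4 states the results, and Section 5 states the three lemmas. Appendix A contains the complete proof. Appendix B contains the counterexamples, which the proof does not use.

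## 2 Preliminaries

**Notation.** Hilbert spaces are real and separable. For operators, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are listed in decreasing order and padded with zeros.

We use three classical facts.

- **Ky Fan's principle.** For compact $D$, the maximum of $\langle UV^*,D\rangle$ subject to $U^*U=V^*V=I_k$ is $\sum_{j\le k}\sigma_j(D)$. It is attained at the leading singular vectors. In particular, $|\langle UV^*,D\rangle|\le k\|D\|$.
- **McDiarmid (1989).** Suppose that changing one of $n$ independent arguments changes $f$ by at most $c$. Then $f\le \mathbb Ef+c\sqrt{nt/2}$ with probability at least $1-e^{-t}$.
- **Freedman (1975).** Suppose that $n$ real martingale differences have absolute values at most $c$ and conditional variances at most $w^2$. Then their sum is at most $w\sqrt{2nt}+2ct/3$ with probability at least $1-e^{-t}$.

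## 3 Problem Setup and Background

**Functional CCA.** Let $(x,y)\sim\rho$ take values in $\mathcal H_{\mathcal X}\times\mathcal H_{\mathcal Y}$. Put
$$C_{\mathcal X}=\mathbb E[x\otimes x],\qquad C_{\mathcal Y}=\mathbb E[y\otimes y],\qquad C_{\mathcal{XY}}=\mathbb E[x\otimes y].$$
Let $C$ be the correlation operator of Baker (1973), which satisfies $C_{\mathcal{XY}}=C_{\mathcal X}^{1/2}CC_{\mathcal Y}^{1/2}$ and $\|C\|\le1$. The population solution $(U_C,V_C)$ consists of its top $k$ singular vectors. Write $\sigma_j=\sigma_j(C)$ and $g=\sigma_k-\sigma_{k+1}$.

**Regularized ERM.** Let $C^n_{\mathcal X},C^n_{\mathcal Y},C^n_{\mathcal{XY}}$ be the corresponding averages over $n$ i.i.d. samples. For $\lambda_{\mathcal X},\lambda_{\mathcal Y}>0$, define
$$A=C_{\mathcal X}+\lambda_{\mathcal X}I,\quad B=C_{\mathcal Y}+\lambda_{\mathcal Y}I,\quad \hat A=C^n_{\mathcal X}+\lambda_{\mathcal X}I,\quad \hat B=C^n_{\mathcal Y}+\lambda_{\mathcal Y}I,$$
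$$C_\lambda=A^{-1/2}C_{\mathcal{XY}}B^{-1/2},\qquad C^{n,\lambda}=\hat A^{-1/2}C^n_{\mathcal{XY}}\hat B^{-1/2}.$$
The regularized empirical risk minimizer (ERM) $(U_{n,\lambda},V_{n,\lambda})$ is any maximizer of $\langle UV^*,C^{n,\lambda}\rangle$ subject to $U^*U=V^*V=I_k$.

**Excess generalization error.** The quantity to be bounded is
$$\mathcal E=\langle U_CV_C^*-U_{n,\lambda}V_{n,\lambda}^*,\,C\rangle .$$

## 4 Main Results

**Assumption 1.** *The variables $x,y$ are centered, $\|x\|,\|y\|\le\beta$ almost surely, and $g>0$. Moreover, $C=C_{\mathcal X}^{1/2}S=TC_{\mathcal Y}^{1/2}$ for operators with $\|S\|,\|T\|\le1$.*

This is the assumption of Ullah and Arora, except that we need only one singular value gap. The factorizations express their conditions $\|C_{\mathcal X}^{-1}C_{\mathcal{XY}}C_{\mathcal Y}^{-1/2}\|\le1$ and $\|C_{\mathcal X}^{-1/2}C_{\mathcal{XY}}C_{\mathcal Y}^{-1}\|\le1$ without unbounded inverses. They imply that $C$ is Hilbert–Schmidt and that $\sigma_1\le\beta$.

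Let $\mathfrak C'$ be the centered covariance operator of $x\otimes y$. Define $M\ge0$ by $M^2=\mathbb E[\langle x,x'\rangle^2\langle y,y'\rangle^2]$, where $(x',y')$ is an independent copy of $(x,y)$. Abbreviate
$$a=\sqrt{\lambda_{\mathcal X}},\quad b=\sqrt{\lambda_{\mathcal Y}},\quad s=a+b,\quad m=\lambda_{\mathcal X}\lambda_{\mathcal Y}n,\quad \tau_h=\sum_{j>h}\lambda_j(\mathfrak C').$$
The published theorem asserts that $\mathcal E\le\mathcal B(\alpha_\rho,\beta)$ with probability at least $1-\delta$, where $\alpha_\rho=M^2/g$ and
$$
\begin{aligned}
\mathcal B(\alpha,\beta)={}&4ks\Big(1+\frac2{\sigma_k}\Big)+\frac{16ks^2}{\sigma_k}
+\inf_{h\ge0}\Big\{\frac{12\alpha h+24\alpha\sqrt h}{m}+24\sqrt{\frac{k\tau_h}{m}}\Big\}\\
&+\frac{12\alpha}{m}+\frac{22\beta\sqrt k\log(1/\delta)}{abn}+\frac{10\alpha\log(1/\delta)}{m}.
\end{aligned}
$$

**Theorem 1** (Functional CCA). *Under Assumption 1, let $n\ge1$, $\delta\in(0,1)$ and $\lambda_{\mathcal X},\lambda_{\mathcal Y}>0$ be arbitrary. Put*
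$$\nu=\min\Big\{M,\ \beta^2\sum_j\min\big(\lambda_j(C_{\mathcal X}),a\big)\Big\},\qquad \alpha_\lambda=\max\big\{\nu/g,\ 8\sqrt k\,\beta^4s\big\}.$$
*For every $\alpha\ge\alpha_\lambda$, with probability at least $1-\delta$,*
$$\mathcal E\le\frac{8ks}{\sigma_k}+\inf_{h\ge0}\Big\{\frac{12\alpha h}{m}+6\sqrt{\frac{k\tau_h}{m}}\Big\}+\frac{10\alpha(1+\log(1/\delta))}{m}\le\mathcal B(\alpha,\beta).\tag{1}$$
*In particular, there is $\lambda_0>0$, independent of $n$ and $\delta$, such that the published bound $\mathcal E\le\mathcal B(\alpha_\rho,\beta)$ holds with probability at least $1-\delta$ whenever $\lambda_{\mathcal X},\lambda_{\mathcal Y}\le\lambda_0$.*

**Comparison with the published statement.** The only change is that $\alpha_\rho$ is raised to $\alpha_\lambda$ when $\alpha_\lambda$ is the larger of the two. Without any change, the statement is false.

**Proposition 2.** *Fix $k=1$ and $\delta\in(0,1)$. There are sequences of instances satisfying Assumption 1 with the following properties.*

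*(a) Both spaces are $\mathbb R^2$, $\beta=1$, $\lambda_{\mathcal X}=\lambda_{\mathcal Y}$, and $\mathcal E/\mathcal B(\alpha_\rho,\beta)\to\infty$ in probability.*

*(b) $M$ and $g$ are fixed, and $\mathcal E/\mathcal B(\alpha,\beta^2)\to\infty$ in probability for every constant $\alpha\ge0$.*

The calculations in Lemmas 22 and 17 of Ullah and Arora call for $M$ in place of $M^2$ and $\beta^2$ in place of $\beta$. Part (b) shows that these two corrections do not suffice. The last step of their proof treats the ERM as optimal for $A^{-1/2}C^n_{\mathcal{XY}}B^{-1/2}$, which omits the error in the whitening. Theorem 1 covers the corrected choice $\alpha=M/g$ as soon as $s\le M/(8\sqrt k\beta^4g)$.

**Rates.** For all $\lambda_{\mathcal X}=\lambda_{\mathcal Y}=\lambda\le1$, we have $\alpha_\lambda\le16\sqrt k\beta^4/g$. Hence, for $\delta\le1/2$,
$$\mathcal E=O\Big(\sqrt\lambda+\frac{\log(1/\delta)}{g\lambda^2n}+\inf_{h\ge0}\Big\{\frac{h}{g\lambda^2n}+\frac{\sqrt{\tau_h}}{\lambda\sqrt n}\Big\}\Big),\tag{2}$$
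with a constant depending only on $k,\beta,\sigma_k$. This is Eqn. (2) of Ullah and Arora, and it needs no threshold $\lambda_0$. It gives their rates $n^{-1/6}$ in general and $n^{-1/5}$ when $\mathfrak C'$ has finite rank. Our proof shows that the rank condition is unnecessary.

**Corollary 3.** *Under Assumption 1, the choice $\lambda_{\mathcal X}=\lambda_{\mathcal Y}=n^{-2/5}$ gives $\mathcal E=O\big(n^{-1/5}(1+\log(1/\delta))\big)$ with probability at least $1-\delta$. The constant depends only on $k,\beta,g$.*

**Kernel CCA.** The bounds apply to the feature vectors $k_{\mathcal X}(x,\cdot)$ and $k_{\mathcal Y}(y,\cdot)$, for which $M^2=\mathbb E[k_{\mathcal X}(x,x')^2k_{\mathcal Y}(y,y')^2]$.

## 5 Proof Sketch

We state the three steps here and prove them in Appendix A. The first converts an operator error into an excess error. Any part of the operator error may be charged quadratically, and the rest linearly.

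**Lemma 4** (Curvature). *If $\|C_\lambda-C\|\le s$ and $\|C^{n,\lambda}-C_\lambda\|_2\le H+W$ for numbers $H,W\ge0$, then*
$$\mathcal E\le4ks+2H^2/g+4\sqrt k\,W.$$

The second step bounds the operator error deterministically. Put $Z=C^n_{\mathcal{XY}}-C_{\mathcal{XY}}$ and
$$\epsilon=\max\big\{\|C^n_{\mathcal X}-C_{\mathcal X}\|_2,\ \|C^n_{\mathcal Y}-C_{\mathcal Y}\|_2,\ \|Z\|_2\big\},\qquad r=\frac{\epsilon}{ab},\qquad K=(I+C_{\mathcal X}/a)^{-1/2}.$$

**Lemma 5** (Whitening). *We have $\|C_\lambda-C\|\le s$. If $a\le1$, then also*
$$\|C^{n,\lambda}-C_\lambda\|_2\le\frac{\|KZ\|_2}{ab}+s\Big(r+\frac{r^2}2\Big).$$

Thus the cost of estimating the whitening carries the small factor $s$. We keep the contraction $K$ only to reach the published constant $M^2/g$ when $M<1$.

The third step bounds the sample mean $KZ$.

**Lemma 6** (Concentration). *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in a Hilbert space, with $\|\xi_i\|\le R$ and covariance $\Sigma$. For $t\ge1$, with probability at least $1-e^{-t}$,*
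$$\Big\|\frac1n\sum_i\xi_i\Big\|\le\sqrt{\frac{2\operatorname{tr}\Sigma}{n}}+\sqrt{\frac{2\|\Sigma\|t}{n}}+\frac{3Rt}{n}.$$

To finish, we split the trace after $h$ eigenvalues. The head goes into $H$ and the tail into $W$. This produces the infimum over $h$ in (1).

## 6 Conclusion

The fine-grained bound for regularized kernel CCA follows from curvature, one operator expansion, and concentration of sample means. Working with the operators directly also accounts for the estimated whitening. We have not tried to find the smallest admissible $\alpha_\lambda$ or the optimal rate.

## A Proof of the main theorem

By Ky Fan's principle, $\mathcal E\le2k\sigma_1$. If $s\ge\sigma_1^2/4$, this is at most $8ks/\sigma_k$, and the first inequality in (1) holds. So assume
$$s<\sigma_1^2/4\le\min(1,\beta^2)/4.$$
Then $a\le1$ and $ab\le s^2/4\le\beta^2s/16$. Set $t=1+\log(1/\delta)$, so that $2e^{-t}\le\delta$.

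**Two events.** Each of the three norms defining $\epsilon$ has second moment at most $\beta^4/n$, so $\mathbb E\epsilon\le\beta^2\sqrt{3/n}$. Changing one sample changes $\epsilon$ by at most $2\beta^2/n$. By McDiarmid's inequality, with probability at least $1-e^{-t}$,
$$r^2\le\beta^4(\sqrt3+\sqrt{2t})^2/m\le10\beta^4t/m.\tag{3}$$

Let $\Sigma$ be the covariance of $Kx\otimes y$. It equals $\mathfrak K\mathfrak C'\mathfrak K$, where $\mathfrak K$ is the contraction $\Gamma\mapsto K\Gamma$. Hence $\lambda_j(\Sigma)\le\lambda_j(\mathfrak C')$ for all $j$. Next, $\mathfrak C'\preceq\mathbb E[(x\otimes y)\otimes(x\otimes y)]$, and the latter operator has Hilbert–Schmidt norm $M$. So $\|\Sigma\|\le M$. Also,
$$\|\Sigma\|\le\operatorname{tr}\Sigma\le\beta^2\,\mathbb E\|Kx\|^2=\beta^2\sum_j\frac{a\lambda_j(C_{\mathcal X})}{a+\lambda_j(C_{\mathcal X})}.$$
Therefore $\|\Sigma\|\le\nu$, and $\operatorname{tr}\Sigma\le h\nu+\tau_h$ for every $h\ge0$.

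Apply Lemma 6 to $\xi_i=K(x_i\otimes y_i-C_{\mathcal{XY}})$ with $R=2\beta^2$. With probability at least $1-e^{-t}$, simultaneously for all $h$,
$$\frac{\|KZ\|_2}{ab}\le H+\sqrt{\frac{2\tau_h}m}+\frac{6\beta^2ab\,t}m,\qquad H:=\sqrt{\frac2m}\big(\sqrt{h\nu}+\sqrt{t\nu}\big).\tag{4}$$

**Combining the bounds.** Suppose (3) and (4) hold. Using $r\le1+r^2/4$, then $ab\le\beta^2s/16$ and (3), and finally $\alpha\ge8\sqrt k\beta^4s$, we get
$$\frac{6\beta^2ab\,t}m+s\Big(r+\frac{r^2}2\Big)\le s+\Big(\frac38+\frac{15}2\Big)\frac{\beta^4st}m\le s+\frac{\alpha t}{\sqrt k\,m}.$$
By Lemma 5, the hypotheses of Lemma 4 hold with this $H$ and
$$W=\sqrt{\frac{2\tau_h}m}+s+\frac{\alpha t}{\sqrt k\,m}.$$
Since $(\sqrt p+\sqrt q)^2\le3p+\frac32q$, we have $2H^2\le(12h\nu+6t\nu)/m$. Lemma 4 and $\nu/g\le\alpha$ now give
$$\mathcal E\le8ks+\frac{12h\nu}{gm}+6\sqrt{\frac{k\tau_h}m}+\frac{10\alpha t}m.\tag{5}$$
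This proves the first inequality in (1). The second holds term by term.

Finally, $\sum_j\lambda_j(C_{\mathcal X})\le\beta^2$, so dominated convergence gives $\alpha_\lambda\to0$ as $\lambda_{\mathcal X},\lambda_{\mathcal Y}\to0$. Since $g>0$, the variable $x\otimes y$ is not almost surely zero, and so $\alpha_\rho>0$. Thus $\alpha=\alpha_\rho$ is admissible below some threshold $\lambda_0$. ∎

*Proof of Corollary 3.* Use $\operatorname{tr}\Sigma\le\beta^4$ in place of $\operatorname{tr}\Sigma\le h\nu+\tau_h$. This replaces $h\nu$ by $\beta^4$ and $\tau_h$ by $0$ in (4) and (5). Including the trivial case, we obtain
$$\mathcal E\le\frac{8ks}{\sigma_k}+\frac{12\beta^4/g+10\alpha t}{m}.$$
Take $\alpha=16\sqrt k\beta^4/g$, and note that $s=2n^{-1/5}$, $m=n^{1/5}$ and $\sigma_k\ge g$. ∎

### A.1 Proof of Lemma 4

Let $P=U_CV_C^*$, $\hat P=U_{n,\lambda}V_{n,\lambda}^*$ and $\Delta=P-\hat P$. Both $P$ and $\hat P$ have Hilbert–Schmidt norm $\sqrt k$. Hence $\|\Delta\|_2\le2\sqrt k$ and $\langle\Delta,P\rangle=\frac12\|\Delta\|_2^2$.

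Subtracting $gP$ from $C$ lowers its top $k$ singular values by $g$, and they remain at least $\sigma_{k+1}$. So $P$ is also a maximizer for $C-gP$. That is, $\langle\Delta,C-gP\rangle\ge0$, or
$$\mathcal E\ge\tfrac g2\|\Delta\|_2^2.$$
Optimality of $\hat P$ gives $\langle\Delta,C^{n,\lambda}\rangle\le0$. Therefore
$$\mathcal E\le\langle\Delta,C-C_\lambda\rangle+\langle\Delta,C_\lambda-C^{n,\lambda}\rangle\le2ks+\|\Delta\|_2H+2\sqrt k\,W.$$
Insert $\|\Delta\|_2H\le\frac g4\|\Delta\|_2^2+H^2/g\le\mathcal E/2+H^2/g$ and rearrange. ∎

### A.2 Proof of Lemma 5

**Bias.** Let $Q_{\mathcal X}=A^{-1/2}C_{\mathcal X}^{1/2}$ and $Q_{\mathcal Y}=C_{\mathcal Y}^{1/2}B^{-1/2}$. These are contractions, and $C_\lambda=Q_{\mathcal X}CQ_{\mathcal Y}$. So
$$C-C_\lambda=(I-Q_{\mathcal X})C_{\mathcal X}^{1/2}S+Q_{\mathcal X}TC_{\mathcal Y}^{1/2}(I-Q_{\mathcal Y}).$$
For $p\ge0$,
$$0\le\Big(1-\sqrt{p/(p+a^2)}\Big)\sqrt p\le\sqrt{p+a^2}-\sqrt p\le a.$$
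The first term therefore has norm at most $a$. Likewise, the second has norm at most $b$.

**Estimation.** Let $\hat D,D$ be self-adjoint, with orthonormal eigenbases $(e_i),(f_j)$ and eigenvalues $(p_i),(q_j)$. In these bases, $\hat D-D$ has entries $(p_i-q_j)\langle e_i,f_j\rangle$. The operator $(\phi(\hat D)-\phi(D))\psi(D)$ has entries $(\phi(p_i)-\phi(q_j))\psi(q_j)\langle e_i,f_j\rangle$. Summing squares shows that a scalar bound $|(\phi(p)-\phi(q))\psi(q)|\le c|p-q|$ on the eigenvalues implies
$$\|(\phi(\hat D)-\phi(D))\psi(D)\|_2\le c\|\hat D-D\|_2.\tag{6}$$
The auto-covariance operators are compact, so (6) applies to them and to their shifts.

Put $F=\hat A^{-1/2}-A^{-1/2}$ and $G=\hat B^{-1/2}-B^{-1/2}$. Since
$$|p^{-1/2}-q^{-1/2}|=\frac{|p-q|}{\sqrt{pq}\,(\sqrt p+\sqrt q)},$$
inequality (6), with adjoints taken for $G$, gives
$$\|FA\|_2\le\frac\epsilon a,\qquad\|BG\|_2\le\frac\epsilon b,\qquad\|B^{1/2}G\|_2\le\frac\epsilon{2b^2}.$$
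By Assumption 1, $C_{\mathcal{XY}}=C_{\mathcal X}SC_{\mathcal Y}^{1/2}=C_{\mathcal X}^{1/2}TC_{\mathcal Y}$. Hence $S'=A^{-1}C_{\mathcal{XY}}B^{-1/2}$ and $T'=A^{-1/2}C_{\mathcal{XY}}B^{-1}$ are contractions. Expanding the definition of $C^{n,\lambda}$ gives
$$C^{n,\lambda}-C_\lambda=\hat A^{-1/2}Z\hat B^{-1/2}+(FA)S'+T'(BG)+(FA)S'(B^{1/2}G).$$
The last three terms have total Hilbert–Schmidt norm at most $sr+\epsilon^2/(2ab^2)$.

For the first term, let $\phi(p)=(1+p/a)^{-1/2}$. This function is $1/(2a)$-Lipschitz on $[0,\infty)$, and $K=\phi(C_{\mathcal X})$. Since $a\le1$, we have $(p+a^2)^{-1/2}\le\phi(p)/a$. Using (6) with $\psi=1$,
$$\|\hat A^{-1/2}Z\hat B^{-1/2}\|_2\le\frac{\|\phi(C^n_{\mathcal X})Z\|_2}{ab}\le\frac{\|KZ\|_2}{ab}+\frac{\epsilon^2}{2a^2b}.$$
The two terms in $\epsilon^2$ add up to $sr^2/2$. ∎

### A.3 Proof of Lemma 6

We may assume $R>0$. Put
$$z_i=\xi_1+\dots+\xi_i,\qquad \theta=\operatorname{tr}\Sigma,\qquad u=\sqrt{n\theta/2}+R/2,\qquad f_i=\sqrt{u^2+\|z_i\|^2},$$
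with $z_0=0$. Concavity of the square root and $f_{i-1}\ge u$ give
$$f_i-f_{i-1}\le d_i:=\Big\langle\frac{z_{i-1}}{f_{i-1}},\xi_i\Big\rangle+\frac{\|\xi_i\|^2}{2u}.$$
Thus $\|z_n\|\le u+\sum_id_i$.

The vector $z_{i-1}/f_{i-1}$ is determined by the past and has norm at most one. Conditionally on the past, $d_i$ therefore has mean $\theta/(2u)$ and differs from that mean by at most $R+R^2/(2u)\le2R$. Since $\mathbb E\|\xi_i\|^4\le R^2\theta$, its conditional standard deviation is at most
$$\sqrt{\|\Sigma\|}+\frac{R\sqrt\theta}{2u}\le\sqrt{\|\Sigma\|}+\frac R{\sqrt{2n}}.$$
By Freedman's inequality, with probability at least $1-e^{-t}$,
$$\|z_n\|\le u+\frac{n\theta}{2u}+\sqrt{2n\|\Sigma\|t}+R\sqrt t+\frac{4Rt}3\le\sqrt{2n\theta}+\sqrt{2n\|\Sigma\|t}+3Rt.$$
Divide by $n$. ∎

## B Proof of Proposition 2

In both parts, $q\to\infty$ through the integers, and $\varepsilon,\varepsilon'$ are uniform signs.

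### B.1 Part (a)

Put $\sigma=q^{-2}$, $p=\lambda_{\mathcal X}=\lambda_{\mathcal Y}=q^{-12}$ and $n=q^{15}$. Draw $(x,y)\in\mathbb R^2\times\mathbb R^2$ as follows.

- With probability $1-p$, let $(x,y)=2\sigma(\varepsilon e_1,\varepsilon'e_1)$, where $\mathbb E[\varepsilon\varepsilon']=\sigma$.
- With probability $p$, let $(x,y)=(\varepsilon e_2,\varepsilon'e_2)$, with independent signs.

Then $C_{\mathcal X}=C_{\mathcal Y}=\operatorname{diag}(4\sigma^2(1-p),p)$ and $C=\operatorname{diag}(\sigma,0)$. So Assumption 1 holds with $\beta=1$ for $q\ge2$.

We have $M^2=(1-p)^2(2\sigma)^8+p^2$, and hence $\alpha_\rho=O(q^{-14})$. Also $m=q^{-9}$, $s/\sigma=2q^{-4}$, $abn=q^3$ and $\tau_2=0$. Taking $h=2$ gives $\mathcal B(\alpha_\rho,1)=O(q^{-3})$.

The matrix $C^{n,\lambda}$ is diagonal. Its first entry is bounded in absolute value by the absolute average of $\varepsilon\varepsilon'$ over samples of the first type. This is $q^{-2}+O_P(n^{-1/2})$.

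Let $N$ count the samples of the second type, so that $N/q^3\to1$ in probability. The second entry is a sum of $N$ independent signs divided by $N+q^3$. Multiplied by $q^{3/2}$, it converges in law to $\mathcal N(0,1/4)$.

With probability tending to one, the second entry is therefore the larger in absolute value. The ERM then returns $\pm e_2\otimes e_2$, and $\mathcal E=q^{-2}$. ∎

### B.2 Part (b)

Put $n=q^7$, $a=q^{-2}$ and $b=q^{-1}$. Let $\mathcal H_{\mathcal Y}=\mathbb R$, and let $\mathcal H_{\mathcal X}$ have orthonormal basis $e_0,\dots,e_{n^3}$. Take $\varepsilon,\varepsilon',J$ independent, with $J$ uniform on $\{1,\dots,n^3\}$. With probability $1/2$ each, let
$$(x,y)=(\varepsilon e_0,\ \varepsilon)\qquad\text{or}\qquad(x,y)=(\varepsilon e_0+q^{3/2}\varepsilon'e_J,\ 0).$$
Then $C_{\mathcal X}e_0=e_0$, $C_{\mathcal Y}=1/2$ and $C=e_0/\sqrt2$. So Assumption 1 holds with $\beta^2=1+q^3$. Moreover $M=1/2$, $g=1/\sqrt2$, $\tau_1=0$, $m=q$ and $abn=q^4$. Hence $\mathcal B(\alpha,\beta^2)=O(1/q)$ for every fixed $\alpha$.

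Let $\pi$ be the fraction of samples of the second type, so that $\pi\to1/2$ in probability. With probability tending to one, $0<\pi<1$ and the indices $J_i$ of these samples are distinct. On this event, $w=(\pi n)^{-1/2}\sum\varepsilon_i\varepsilon_i'e_{J_i}$, summed over these samples, is a unit vector. Since $q^3/n=a^2$, the operator $\hat A$ preserves the span of $e_0,w$ and acts on it as
$$D=\begin{pmatrix}1+a^2&a\sqrt\pi\\ a\sqrt\pi&2a^2\end{pmatrix}.$$

The ERM output $U_{n,\lambda}V_{n,\lambda}^*$ is the unit vector in the direction of $\hat A^{-1/2}e_0$. For a positive definite $2\times2$ matrix, $D^{1/2}$ is a positive multiple of $D+\sqrt{\det D}\,I$. The output therefore has direction
$$\big(2a+\sqrt{2+2a^2-\pi},\ -\sqrt\pi\big)\longrightarrow\big(\sqrt{3/2},\ -\sqrt{1/2}\big).$$
Thus $\mathcal E\to(1-\sqrt3/2)/\sqrt2>0$ in probability. ∎
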